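# Global maximization of non-Gaussianity in spectral unmixing: an entropy power inequality for Dirichlet abundances with a rare endmember

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind separation by maximization of non-Gaussianity assumes that no mixture is farther from Gaussian than the most non-Gaussian source. For independent sources, this follows from the entropy power inequality. Endmember abundances add up to one, so that inequality does not apply to them. We prove the principle for noise-free mixtures of $P\ge3$ Dirichlet abundances with a rare endmember, meaning one whose mean abundance is at most $1/12$. Such an endmember always exists when $P\ge12$. The negentropy of a linear output then attains its global maximum exactly at the sources with the smallest mean, whatever the concentration of the distribution. This is a sharp entropy power inequality on the simplex. Without a rare endmember, we obtain the negentropy bound only up to a factor $3/2$. For the $L^2$ norm of the standardized density, we prove the sharp statement for every $P\ge3$, provided that all Dirichlet parameters exceed $1/2$. Under that condition, global maximization and deflation recover all the spectra and abundances from the distribution of the data, with no scale ambiguity.

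**Keywords:** Blind source separation (BSS); Dependent component analysis (DCA); Dirichlet distribution; Entropy power inequality; Negentropy; Spectral unmixing

## 0. Introduction

A pixel of a hyperspectral image usually covers several materials (endmembers). In the linear mixing model, its spectrum is the average of their spectra, weighted by their fractional abundances. Estimating both factors from the image alone is a blind source separation problem in which the abundances are the sources.

For independent sources, a standard solution is to look for the linear output that is farthest from Gaussian. The entropy power inequality (EPI) shows that the negentropy of an output never exceeds the largest negentropy of a source [1,2]. Abundances, however, are dependent, and methods that assume independence can fail on them [3].

Caiafa, Salerno, Proto and Fiumi [4] proposed to maximize non-Gaussianity (NG) all the same, and their MaxNG algorithm performed well on abundances. They showed that, when the conditional expectations between sources are linear, the first derivative of their NG measure vanishes at each source. Caiafa [5] extended this local analysis to Shannon entropy and other measures. These arguments do not compare a source with distant outputs. They leave open the question behind the method: on the simplex, is the most non-Gaussian output a source?

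EPIs for dependent variables are known [6–8], but they require conditions on the joint density or contain correction terms. The usual inequality is false on the simplex, where the sum of all the sources is constant. For log-concave variables, negentropy is at most $\frac12\log(2\pi/e)$ [9], a bound that does not single out the sources. Weighted sums of independent gamma variables were studied in [10,11].

In this paper, we address the question for Dirichlet abundances, a standard model in unmixing [12,13]. Dirichlet mixing models can also be identified by moment methods [14,15]. Our contribution concerns the NG principle itself, for noise-free data:

- If some mean abundance is at most $1/12$, the global maxima of negentropy are exactly the sources with the smallest mean.
- If all Dirichlet parameters exceed $1/2$, the same holds for a quadratic measure, with no condition on the means.

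To our knowledge, these are the first global results of this kind for entropy measures of sources that add up to one.

Section 1 describes the model, and Section 2 states the main theorems. Section 3 treats scale recovery and deflation. Section 4 presents the two bounds behind the negentropy theorem, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 1. Hyperspectral data: a Dirichlet model

### 1.1. Sensor model (mixtures)

We observe $\mathbf x=\mathbf A\mathbf s$, where the $M\times P$ matrix $\mathbf A$ has linearly independent columns $\mathbf a_0,\dots,\mathbf a_{P-1}$, and $P\ge3$. An *output* is a non-constant variable

$$y=\mathbf d^T\mathbf x=\sum_j c_js_j .$$

Every coefficient vector $\mathbf c=\mathbf A^T\mathbf d$ can be reached. We assume that there is no noise and work with the exact distribution of $\mathbf x$.

### 1.2. Abundance model (sources)

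Let $G_j$ be independent gamma variables with shapes $\alpha_j>0$ and unit scale. We set

$$s_j=G_j/G,\qquad G=\sum_jG_j,\qquad \theta=\sum_j\alpha_j,\qquad m_j=E[s_j]=\alpha_j/\theta .$$

The following properties are classical:

- $G$ is independent of $\mathbf s$.
- $\operatorname{Cov}(s_i,s_j)=(m_i\delta_{ij}-m_im_j)/(\theta+1)$.
- $s_i$ is Beta$(\alpha_i,\theta-\alpha_i)$. The variables $s'_j=s_j/(1-s_i)$, $j\ne i$, form a Dirichlet vector with the remaining parameters, independent of $s_i$.

The last property implies the linear conditional expectations assumed in [4].

### 1.3. Notation and basic definitions

- We write $\alpha_*=\min_j\alpha_j$, $q_*=\theta-\alpha_*$ and $n=\theta/\alpha_*\ge P$. A source with $\alpha_i=\alpha_*$ is called a *rarest source*. Its mean is $1/n$.
- Every output is an affine function of a *standardized output*
$$X=\sum_jz_js_j,\qquad \sum_jm_jz_j=0,\qquad \sum_jm_jz_j^2=1. \tag{1}$$
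It has mean zero and variance $1/(\theta+1)$.
- We put $k=\sum_jm_jz_j^4$ and $\ell_j=(1+z_j^2)/\theta$. Then
$$\sum_j\alpha_j\ell_j=2,\qquad \sum_j\alpha_j\ell_j^2=\frac{3+k}{\theta}. \tag{2}$$
The squared correlation of $X$ and $s_j$ is $m_jz_j^2/(1-m_j)$. Hence $\ell_j\le1/\alpha_j$, with equality only if $X$ is an affine function of $s_j$.
- With $\psi$ the digamma function, we define
$$\Delta(p)=\log p-\psi(p),\qquad \varepsilon(p)=p\Delta(p)-\tfrac12,$$
$$\Lambda(p)=\Delta(p)+\tfrac12\log(1+1/p),\qquad F(\ell)=\ell\,\Delta(1/\ell).$$
A gamma variable $\xi$ of shape $p$ satisfies $E\log(\xi/p)=-\Delta(p)$.

## 2. Sources as global maxima of non-Gaussianity

### 2.1. Non-Gaussianity measures

Let $y$ have pdf $f_y$, standard deviation $\sigma_y$ and differential entropy $h(y)$.

**Definition 1.** The *entropy power* and the *negentropy* of $y$ are

$$\mathcal N(y)=\frac{e^{2h(y)}}{2\pi e},\qquad J(y)=\frac12\log\frac{\sigma_y^2}{\mathcal N(y)} .$$

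Negentropy is the Kullback–Leibler divergence from the Gaussian law with the same mean and variance.

**Definition 2.** The *quadratic measure* of $y$ is $Q(y)=\sigma_y\int f_y^2$.

Maximizing $Q$ means minimizing the Rényi entropy of order two at fixed variance. It is the quadratic term of the squared $L^2$ distance used in [4]. Both $J$ and $Q$ are invariant under affine changes of $y$.

The negentropy of a gamma variable of shape $p$ is

$$\gamma(p)=\tfrac12\log(2\pi ep)-p-\log\Gamma(p)-(1-p)\psi(p).$$

The change of variables $(G_i,G-G_i)\mapsto(G,s_i)$ gives $h(G_i)+h(G-G_i)=h(G)+h(s_i)+\psi(\theta)$. Therefore

$$J(s_i)=\gamma(\alpha_i)+\gamma(\theta-\alpha_i)-\gamma(\theta)-\Lambda(\theta). \tag{3}$$

The function $\gamma$ is strictly decreasing and strictly convex (Lemma 8). Thus (3) is largest exactly at the rarest sources, and its maximum $J_*$ satisfies

$$J_*>\gamma(\alpha_*)-\Lambda(\theta). \tag{4}$$

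### 2.2. An entropy power inequality on the simplex

**Theorem 3.** *Let $\mathbf s$ be a Dirichlet vector with $P\ge3$ positive parameters, and let $y$ be any output.*

*(I) If $\min_jm_j\le1/12$, and in particular if $P\ge12$, then*
$$J(y)\le J_*,\qquad\text{that is,}\qquad \mathcal N(y)\ge e^{-2J_*}\operatorname{Var}(y).$$
*Equality holds if and only if $y$ is an affine function of a rarest source.*

*(II) With no condition on the means, $J(y)\le\frac32J_*$.*

**Proof.** See Appendix C.

For equal parameters and $P\ge12$, part (I) reads

$$\mathcal N\Big(\sum_jc_js_j\Big)\ \ge\ \frac{P}{P-1}\sum_j(c_j-\bar c)^2\,\mathcal N(s_j),\qquad \bar c=\frac1P\sum_jc_j . \tag{5}$$

The sum-to-one constraint thus changes the classical EPI only by centering the coefficients and by the factor $P/(P-1)$. Taking all $\alpha_j=1$, we see that the unit-variance marginals of least entropy of a uniform distribution on a simplex with at least 12 vertices are those normal to its facets.

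### 2.3. The quadratic measure

**Theorem 4.** *Let $P\ge3$ and let all $\alpha_j>1/2$. Every output satisfies $Q(y)\le Q(s_*)$, where $s_*$ is a rarest source. Equality holds if and only if $y$ is an affine function of a rarest source.*

**Proof.** See Appendix D.

If $\alpha_*\le1/2$, then $Q(s_*)$ is infinite.

## 3. Scale recovery and deflation

For the remaining sources, deflation can be carried out by renormalizing the abundances.

**Corollary 5.** *Let $y$ be a global maximizer of $J$ under the assumption of Theorem 3(I), or of $Q$ under that of Theorem 4. The joint distribution of $(\mathbf x,y)$ determines a rarest source $s_i$, its spectrum $\mathbf a_i$, and a Dirichlet mixture of the other $P-1$ spectra. If all $\alpha_j>1/2$, repeated maximization of $Q$ recovers $\mathbf A$ and $\mathbf s$ up to permutation.*

**Proof.** We know that $y$ is an affine function of some rarest source $s_i$. Exactly two affine functions of $y$ have support $[0,1]$, namely $s_i$ and $1-s_i$. The source is the one with mean below $1/2$.

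The conditional expectation $E[\mathbf x\mid s_i]$ is affine in $s_i$ and equals $\mathbf a_i$ at $s_i=1$. Hence

$$\mathbf a_i=E[\mathbf x]+(1-m_i)\frac{\operatorname{Cov}(\mathbf x,s_i)}{\operatorname{Var}(s_i)},\qquad \mathbf x'=\frac{\mathbf x-s_i\mathbf a_i}{1-s_i}=\sum_{j\ne i}s'_j\mathbf a_j .$$

The vector $\mathbf x'$ follows the model of Section 1 with the remaining parameters, so the step can be repeated. When two sources remain, their spectra are the ends of the segment that supports the data. Finally, $\mathbf A$ determines $\mathbf s$ from $\mathbf x$. $\square$

Negentropy can be used at each step where the renormalized abundances still have a mean of at most $1/12$.

## 4. Two upper bounds on negentropy

Both bounds use the increasing map that makes an output Gaussian, as in Rioul's proof of the EPI [16]. We weight the derivative of this map by a Stein kernel, a known tool for bounding entropy [17]. For Dirichlet outputs, the kernel we use is, up to normalization, the determinant of a $2\times2$ sum of independent random matrices. Lieb's concavity theorem [18] then controls its logarithm.

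**Proposition 6.** *Every standardized output satisfies*
$$J(X)\le\sum_j\alpha_jF(\ell_j)-2\Lambda(\theta). \tag{6}$$

**Proof.** See Appendix B.

This bound is not attained at the sources, so we need a second one for outputs close to a source, say $s_0$. Assume that $z_0\ne0$ and that $X$ is not an affine function of $s_0$. Put $m=m_0$ and $q=\theta-\alpha_0$. For $j\ge1$, define

$$\beta_j=m+(1-m)\frac{z_j}{z_0},\qquad m'_j=\frac{\alpha_j}{q},\qquad \nu^2=\sum_{j\ge1}m'_j\beta_j^2,\qquad b_j=\frac{\beta_j}{\nu}.$$

Then $\sum_{j\ge1} m'_jb_j=0$ and $\sum_{j\ge1} m'_jb_j^2=1$. Moreover,

$$m+(1-m)\frac X{z_0}=s_0+(1-s_0)W,\qquad W=\sum_{j\ge1}\beta_js'_j. \tag{7}$$

The variable $W$ is independent of $s_0$, with mean zero and variance $\nu^2/(q+1)$. Comparing variances in (7) gives $m+\nu^2=(1-m)/z_0^2$. The fraction of the variance of $X$ that $s_0$ leaves unexplained is therefore

$$t=1-\frac{mz_0^2}{1-m}=\frac{\nu^2}{m+\nu^2}\in(0,1). \tag{8}$$

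**Proposition 7.** *Suppose that $\beta_j<1$ for all $j\ge1$, and let $\kappa=E[(1-W)^{-2}]$. Then*

$$\begin{aligned}J(X)\le{}&(1-t)\big[J(s_0)+\tfrac12\log\kappa\big]+t\big[\Delta(q)-\tfrac12\log(1+1/q)-\Lambda(\theta)\big]\\&+\sum_{j\ge1}\alpha_j\Big[F\Big(\frac{1+tb_j^2}{q}\Big)-F\Big(\frac1q\Big)\Big].\end{aligned} \tag{9}$$

**Proof.** See Appendix B.

This bound becomes an equality as $X$ approaches the source $s_0$. Theorem 3(I) follows by using (6) when $k\le7n/12$ and (9) otherwise.

## 5. Conclusion and discussion

For noise-free Dirichlet abundances, the principle behind MaxNG holds globally in two settings: for negentropy when some mean abundance is at most $1/12$, and for the quadratic measure when all parameters exceed $1/2$. Neither result assumes pure pixels. Both cover highly mixed scenes, where the parameters are large and all outputs are nearly Gaussian.

The number 12 comes from the estimates in Appendix C. We expect Theorem 3(I) to hold for all $P\ge3$, but when every mean exceeds $1/12$ we have proved only part (II). We have not treated the full $L^2$ distance of [4], sensor noise, finite samples or non-Dirichlet abundances. The theorems also do not exclude false local maxima.

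## Appendix A. Auxiliary results

**Lemma 8.** *For $p>0$, the following hold.*

*(I) $\varepsilon$ is positive and decreasing.*

*(II) $\gamma$ is strictly decreasing and strictly convex, and $\gamma(p)\ge(\frac13+\varepsilon(p))/p$. The function $3\gamma-2\Delta$ is decreasing and is at least $\varepsilon(p)/p$.*

*(III) $F'(1/p)\le(1+3\varepsilon(p))/p$, $F''>0$ and $F'''>0$.*

*(IV) $1-p\log(1+1/p)\le\min\{6\varepsilon(p),\,4\varepsilon(p/3)\}$.*

**Proof.** Put $\Delta_0(p)=\varepsilon(p)/p=\Delta(p)-1/(2p)$. Binet's formulas [19] give

$$\Delta_0(p)=\int_0^\infty e^{-pu}\omega(u)\,du=\int_0^\infty\frac{2\tau\,d\tau}{(\tau^2+p^2)(e^{2\pi\tau}-1)}, \tag{10}$$

where

$$\omega(u)=\frac1{1-e^{-u}}-\frac1u-\frac12=\sum_{i\ge1}\frac{2u}{u^2+4\pi^2i^2}.$$

The function $\omega$ is positive, and $\omega'(u)=u^{-2}-(2\sinh(u/2))^{-2}>0$.

(I) This follows from $\varepsilon(p)=\int_0^\infty e^{-v}\omega(v/p)\,dv$.

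(II) Let $\delta=\Delta-\gamma$. Differentiation gives $\delta'=p\Delta_0'$, and Stirling's formula gives $\delta(\infty)=0$. By (10),

$$\delta'(p)=-\int_0^\infty\frac{4p^2}{(\tau^2+p^2)^2}\,\frac{\tau\,d\tau}{e^{2\pi\tau}-1}. \tag{11}$$

Since $\int_0^\infty\tau(e^{2\pi\tau}-1)^{-1}d\tau=1/24$, we obtain

$$-\frac1{6p^2}\le\delta'<0,\qquad \delta\le\frac1{6p},\qquad \delta''\le\frac1{3p^3}.$$

The first integral in (10) gives $\Delta'\le-1/(2p^2)$ and $\Delta''\ge1/p^3$. All the claims follow, because $\gamma=\Delta-\delta$ and $3\gamma-2\Delta=\Delta-3\delta$.

(III) Eqs. (10) and (11) imply $-p\Delta_0'\le2\Delta_0$. Hence

$$F'(1/p)=\frac1p+\Delta_0-p\Delta_0'\le\frac1p+3\Delta_0 .$$

Also, $F''(\ell)=\int_0^\infty e^{-v}v^2(\frac12+\omega(v\ell))\,dv$, which is positive and has a positive derivative.

(IV) We have $1/p-\log(1+1/p)=\int_0^\infty e^{-pu}\eta(u)\,du$, with $\eta(u)=1-(1-e^{-u})/u$. By (10), it suffices to show that $\eta(u)\le6\omega(u)$ and $\eta(u)\le4\omega(3u)$. We use the elementary bounds

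$$\omega(u)\ge\max\Big\{\frac12-\frac1u,\ \frac u{12}-\frac{u^3}{720}\Big\},\qquad \eta(u)\le\min\Big\{1,\ \frac u2,\ \frac u2-\frac{u^2}6+\frac{u^3}{24}\Big\}.$$

For $u\ge3$ we have $6\omega(u)\ge1$. For $u\le3$ we have $6\omega(u)-\eta(u)\ge u^2(\frac16-\frac u{20})\ge0$. Similarly, $4\omega(3u)\ge1$ for $u\ge4/3$, and $4\omega(3u)\ge u-\frac3{20}u^3\ge u/2$ for $u\le4/3$. $\square$

The next lemma is a form of the known Stein identity for Dirichlet vectors [20]. It also holds for two components.

**Lemma 9.** *Let $y=\sum_jc_js_j$ be non-constant and let $V=\sum_jc_j^2s_j-y^2$. Let $\chi$ be nondecreasing and locally absolutely continuous on $(\min_jc_j,\max_jc_j)$, with $\chi(y)$ integrable. Then*
$$E[V\chi'(y)]=\theta\,E[(y-Ey)\chi(y)].$$

**Proof.** First let $\chi'$ be smooth with compact support. Since $G_j\,\partial y/\partial G_j=s_j(c_j-y)$, integration by parts gives

$$E[(G_j-\alpha_j)\chi(y)]=E[s_j(c_j-y)\chi'(y)].$$

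Multiply by $c_j$, sum over $j$, and use the independence of $G$ and $y$. This proves the identity for such $\chi$.

It follows that the measure $B\mapsto E[V\mathbf 1_B(y)]$ has density $u\mapsto\theta E[(y-Ey)\mathbf 1_{y>u}]$. The general case follows by integrating $\chi'\ge0$ against this density and using Tonelli's theorem. $\square$

**Lemma 10.** *Let $y$ be an output and let $g$ be the increasing map for which $g(y)$ is standard Gaussian. For every positive random variable $\Omega$ with integrable logarithm,*
$$J(y)\le\log\sigma_y+\log E[\Omega g'(y)]-E\log\Omega .$$

**Proof.** The map $g$ is locally absolutely continuous inside the support of $y$, and $g'=\sqrt{2\pi}\,e^{g^2/2}f_y$. Thus $J(y)=\log\sigma_y+E\log g'(y)$. This expectation is defined in $(-\infty,+\infty]$ because $y$ is bounded. Apply Jensen's inequality to $\log(\Omega g'(y))$. $\square$

We use Lieb's theorem in the following form [21, Lemma 3.4]. For independent random symmetric matrices $\mathbf X_j$,

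$$E\operatorname{tr}\exp\Big(\sum_j\mathbf X_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log E\,e^{\mathbf X_j}\Big). \tag{12}$$

**Lemma 11.** *Let $\mathbf v_j\in\mathbb R^2$ be nonzero, and let $\mathbf B$ be positive semidefinite with $\mathbf B+\sum_j\alpha_j\mathbf v_j\mathbf v_j^T=\mathbf I$. For every $C>0$,*
$$E\log\det\Big(C\mathbf B+\sum_jG_j\mathbf v_j\mathbf v_j^T\Big)\ge(\operatorname{tr}\mathbf B)\log C-\sum_j\alpha_jF(|\mathbf v_j|^2).$$

**Proof.** Call the random matrix $\mathbf H$. Put $p_j=|\mathbf v_j|^{-2}$, $r_j=\alpha_j/p_j$ and $\mathbf e_j=\mathbf v_j/|\mathbf v_j|$. For $\tau>0$, Eq. (12) gives $E\operatorname{tr}e^{-\tau\mathbf H}\le\operatorname{tr}e^{-\mathbf S}$, where

$$\mathbf S=\tau C\mathbf B+\sum_jr_jp_j\log(1+\tau/p_j)\,\mathbf e_j\mathbf e_j^T .$$

For a unit vector $\mathbf w$, the nonnegative weights $\mathbf w^T\mathbf B\mathbf w$ and $r_j(\mathbf e_j^T\mathbf w)^2$ add up to one. Apply convexity of the exponential with these weights, and sum over an orthonormal eigenbasis of $\mathbf S$. We obtain

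$$E\operatorname{tr}e^{-\tau\mathbf H}\le(\operatorname{tr}\mathbf B)e^{-\tau C}+\sum_jr_j(1+\tau/p_j)^{-p_j}.$$

Here $(1+\tau/p)^{-p}=Ee^{-\tau\xi/p}$ for a gamma variable $\xi$ of shape $p$, and $\operatorname{tr}\mathbf B+\sum_jr_j=2$. Now use $\log a=\int_0^\infty(e^{-\tau}-e^{-\tau a})\,d\tau/\tau$ on both sides. The order of integration may be exchanged because the positive parts are integrable. This gives

$$E\log\det\mathbf H\ge(\operatorname{tr}\mathbf B)\log C-\sum_jr_j\Delta(p_j),$$

which is the claim. $\square$

**Lemma 12.** *Let $\Phi$ satisfy $\Phi''>0$ and $\Phi'''>0$ on $(0,1/\alpha_*]$. Every standardized output satisfies*
$$\sum_j\alpha_j\Phi(\ell_j)\le\alpha_*\Phi(1/\alpha_*)+q_*\Phi(1/q_*).$$
*Equality requires that $X$ be an affine function of a rarest source.*

**Proof.** We first show that

$$k\le n-2+\frac1{n-1}. \tag{13}$$

For equal weights this is the classical bound on sample kurtosis [22]. At a maximizer of $k$ under (1), Lagrange's condition reads $z_j^3=az_j+b$. Multiplying by $m_jz_j$ and summing gives $a=k$. There are two cases.

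- If the $z_j$ take three values, these are the roots of the cubic, so their squares add up to $2k$. Each value has weight at least $1/n$, so (1) gives $k\le n/2$. This implies (13) because $n\ge3$.
- If they take two values, with weights $\mu,1-\mu\ge1/n$, then $k=1/(\mu(1-\mu))-3$. This also implies (13).

Let $\Pi$ be the quadratic polynomial that agrees with $\Phi$ at $1/\alpha_*$ and is tangent to it at $1/q_*$. Its leading coefficient is positive. For some intermediate point $\zeta$,

$$\Phi(\ell)-\Pi(\ell)=\tfrac16\Phi'''(\zeta)(\ell-1/q_*)^2(\ell-1/\alpha_*)\le0\qquad(0<\ell\le1/\alpha_*).$$

By (2) and (13),

$$\sum_j\alpha_j=\alpha_*+q_*,\qquad \sum_j\alpha_j\ell_j=2,\qquad \sum_j\alpha_j\ell_j^2\le\frac1{\alpha_*}+\frac1{q_*}.$$

Hence $\sum_j\alpha_j\Pi(\ell_j)\le\alpha_*\Pi(1/\alpha_*)+q_*\Pi(1/q_*)$, which proves the inequality.

In the case of equality, each $\ell_j$ is $1/q_*$ or $1/\alpha_*$. Since $\theta/q_*<2$, some $\ell_i$ equals $1/\alpha_*$. As $\ell_i\le1/\alpha_i$, we have $\alpha_i=\alpha_*$, and $X$ is an affine function of $s_i$. $\square$

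## Appendix B. Proofs of Propositions 6 and 7

### B.1. Proof of Proposition 6

Take $\Omega=V=\sum_jz_j^2s_j-X^2$ in Lemma 10. Lemma 9 and the Cauchy–Schwarz inequality give $E[Vg'(X)]\le\theta\sigma_X$. Therefore

$$J(X)\le-\log(1+1/\theta)-E\log V .$$

The vectors $\mathbf v_j=[1\ \ z_j]^T/\sqrt\theta$ satisfy

$$\sum_j\alpha_j\mathbf v_j\mathbf v_j^T=\mathbf I,\qquad |\mathbf v_j|^2=\ell_j,\qquad \det\sum_jG_j\mathbf v_j\mathbf v_j^T=(G/\theta)^2V .$$

Lemma 11 with $\mathbf B=0$ gives $E\log V\ge2\Delta(\theta)-\sum_j\alpha_jF(\ell_j)$. In particular, $\log V$ is integrable, and (6) follows. $\square$

### B.2. Proof of Proposition 7

Let $y=s_0+(1-s_0)W$, so that $J(y)=J(X)$ by (7). From (8),

$$\sigma_{s_0}^2=(1-t)\sigma_y^2,\qquad t\sigma_y^2=\frac{(1-m)\nu^2}{\theta+1}. \tag{14}$$

Write $s_0=T(Z)$, where $T$ is smooth and increasing, and $Z$ is standard Gaussian and independent of $\mathbf s'$. Put

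$$V_b=\sum_{j\ge1}b_j^2s'_j-\Big(\sum_{j\ge1}b_js'_j\Big)^2 .$$

We apply Lemma 10 with

$$\Omega=k_1T'(Z)+k_2(1-s_0)\nu^2V_b,\qquad k_1=\sqrt{\frac{1-t}\kappa},\qquad k_2=\frac{\sqrt{t(q+1)}}{q\nu}.$$

The logarithm of $\Omega$ is integrable, since $\log T'(Z)$ is integrable and the second term is nonnegative and bounded.

*Step 1: integration by parts.* For fixed $\mathbf s'$, the derivative of $g(y)$ with respect to $Z$ is $(1-W)T'(Z)g'(y)\ge0$. Gaussian integration by parts gives

$$E[T'(Z)g'(y)]=E\Big[\frac{Z}{1-W}\,g(y)\Big].$$

For fixed $s_0$, Lemma 9 applied to $W$ gives

$$E[(1-s_0)\nu^2V_b\,g'(y)]=qE[Wg(y)].$$

The variables $Z/(1-W)$ and $W$ are orthogonal, because $Z$ is centered and independent of $W$. By the Cauchy–Schwarz inequality,

$$E[\Omega g'(y)]\le\Big(k_1^2\kappa+k_2^2\frac{q^2\nu^2}{q+1}\Big)^{1/2}=1 .$$

Thus $J(y)\le-E\log(\Omega/\sigma_y)$.

*Step 2: averaging over $s_0$.* The function $(u,v)\mapsto\log(e^u+e^v)$ is convex. Conditionally on $\mathbf s'$, we may therefore replace $T'(Z)$ and $1-s_0$ by their geometric means without increasing $E\log\Omega$. These means are

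$$e^{E\log T'(Z)}=\sigma_{s_0}e^{-J(s_0)},\qquad e^{E\log(1-s_0)}=(1-m)e^{\Delta(\theta)-\Delta(q)} .$$

Using (14), we obtain

$$J(y)\le-E\log\big[(1-t)C_1+tC_2V_b\big], \tag{15}$$

where

$$\log C_1=-J(s_0)-\tfrac12\log\kappa,\qquad \log C_2=\Lambda(\theta)-\Delta(q)+\tfrac12\log(1+1/q).$$

*Step 3: reduction to a determinant.* Put $C=C_1/C_2$ and $G'=\sum_{j\ge1}G_j$. The variable $G'/q$ has mean one and is independent of $V_b$. By concavity of the logarithm,

$$E\log[(1-t)C+tV_b]\ge E\log[(1-t)C+t(G'/q)V_b].$$

Take $\mathbf B=\operatorname{diag}(0,1-t)$ and $\mathbf v_j=[1\ \ \sqrt t\,b_j]^T/\sqrt q$ for $j\ge1$. They satisfy the assumption of Lemma 11, and

$$\det\Big(C\mathbf B+\sum_{j\ge1}G_j\mathbf v_j\mathbf v_j^T\Big)=\frac{G'}q\Big[(1-t)C+t\frac{G'}qV_b\Big].$$

Consequently,

$$E\log[(1-t)C+tV_b]\ge(1-t)\log C+\Delta(q)-\sum_{j\ge1}\alpha_jF\Big(\frac{1+tb_j^2}q\Big).$$

Insert this in (15) and use $\Delta(q)=\sum_{j\ge1}\alpha_jF(1/q)$. The result is (9). $\square$

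## Appendix C. Proof of Theorem 3

It suffices to consider a standardized output $X$. Write $\varepsilon_*=\varepsilon(\alpha_*)$. By Lemma 8(I), $\varepsilon(p)\le\varepsilon_*$ for $p\ge\alpha_*$.

### C.1. Part (I) when $k\le7n/12$

The assumption of the theorem is $n\ge12$. Since $F(\ell)=\ell^2(\frac12+\varepsilon(1/\ell))$ and $1/\ell_j\ge\alpha_*$, Eq. (2) gives

$$\theta\sum_j\alpha_jF(\ell_j)\le(\tfrac12+\varepsilon_*)(3+k).$$

By Lemma 8(II) and (IV),

$$\theta\gamma(\alpha_*)\ge(\tfrac13+\varepsilon_*)n,\qquad \theta\Lambda(\theta)\ge1-2\varepsilon(\theta)\ge1-2\varepsilon_* .$$

For $n\ge12$ and $k\le7n/12$, we have both $\frac12(3+k)\le\frac n3+1$ and $3+k\le n-2$. Hence $\sum_j\alpha_jF(\ell_j)\le\gamma(\alpha_*)+\Lambda(\theta)$. Proposition 6 and (4) now give $J(X)<J_*$.

### C.2. Part (I) when $k>7n/12$

*Step 1: one source dominates.* The numbers $\lambda_j=m_jz_j^2$ add up to one. Relabel the sources so that $\lambda=\lambda_0$ is the largest. Since $z_j^2\le n\lambda_j$,

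$$\frac7{12}<\frac kn\le\sum_j\lambda_j^2\le\min\{\lambda,\ \lambda^2+(1-\lambda)^2\}.$$

Thus $\lambda>1/2$. The function $\lambda^2+(1-\lambda)^2$ increases on $[\frac12,1]$ and equals $0.58<7/12$ at $0.7$, so $\lambda>0.7$.

For $j\ge1$ we then have $z_j^2<0.3n<k$. As $k=\sum_j\lambda_jz_j^2$ is an average of the $z_j^2$, it follows that

$$z_0^2\ge k>\frac{7n}{12}\ge7,\qquad m=m_0\le\frac1{1+z_0^2}<\frac18 .$$

If $X$ is an affine function of $s_0$, then $J(X)=J(s_0)\le J_*$, with equality exactly when $\alpha_0=\alpha_*$. We assume from now on that it is not, and use the notation of Proposition 7.

*Step 2: the remaining coefficients.* By (8), $t(1-m)=1-m-\lambda<0.3-m$ and $\nu^2=t(1-m)/z_0^2$. Also, $b_j^2\le1/m'_j\le n(1-m)$. With $k'=\sum_{j\ge1}m'_jb_j^4\le\max_j b_j^2$, we obtain

$$tk'\le n(0.3-m),\qquad \beta_j^2\le\frac{0.3\,n}{z_0^2}<\frac{3.6}{7}<0.72^2 . \tag{16}$$

In particular, Proposition 7 applies.

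*Step 3: the terms of (9).* For $w\le0.72$,

$$\frac1{(1-w)^2}=1+2w+w^2\Big[\frac2{1-w}+\frac1{(1-w)^2}\Big]\le1+2w+20w^2 .$$

Thus $\log\kappa\le\kappa-1\le20\nu^2/q$. Since $(1-t)\nu^2=mt$ and $m<1/8$,

$$\frac{1-t}2\log\kappa\le\frac{10mt}q\le\frac{4t}{3q}. \tag{17}$$

Lemma 8(IV) gives

$$\Delta(q)-\tfrac12\log(1+1/q)\le\frac{4\varepsilon_*}q. \tag{18}$$

The identity $\mathbf B+\sum_{j\ge1}\alpha_j\mathbf v_j\mathbf v_j^T=\mathbf I$ of Section B.2 shows that $(1+tb_j^2)/q\le1/\alpha_j\le1/\alpha_*$. On $(0,1/\alpha_*]$, Lemma 8(III) gives $F'(\ell)\le(1+3\varepsilon_*)\ell$. Integrating and summing,

$$\sum_{j\ge1}\alpha_j\Big[F\Big(\frac{1+tb_j^2}q\Big)-F\Big(\frac1q\Big)\Big]\le(1+3\varepsilon_*)\frac tq\Big(1+\frac{tk'}2\Big). \tag{19}$$

*Step 4: conclusion.* Substituting (17)–(19) in (9), we arrive at

$$J(X)\le(1-t)J(s_0)+t\Big[\Big(\frac13+\varepsilon_*\Big)\frac{7+\frac32tk'}q-\Lambda(\theta)\Big].$$

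Since $n\ge12$ and $nm\ge1$, we have $0.55n+0.5nm>7$. Together with (16), this gives

$$7+\tfrac32tk'\le7+0.45n-1.5nm<n(1-m)=q/\alpha_* .$$

By Lemma 8(II) and (4), the bracket is at most $\gamma(\alpha_*)-\Lambda(\theta)<J_*$. As $t>0$ and $J(s_0)\le J_*$, we conclude that $J(X)<J_*$. This proves (I), including its equality cases.

### C.3. Part (II)

Proposition 6 and Lemma 12, with $\Phi=F$, give

$$J(X)\le\Delta_*:=\Delta(\alpha_*)+\Delta(q_*)-2\Lambda(\theta).$$

Let $L=3\gamma-2\Delta$. By (3),

$$3J_*-2\Delta_*=L(\alpha_*)+[L(q_*)-L(\theta)]+\tfrac12\log(1+1/\theta)-\Delta(\theta).$$

We bound the terms with Lemma 8. The bracket is nonnegative. Since $\alpha_*\le\theta/3$, we have $L(\alpha_*)\ge3\varepsilon(\theta/3)/\theta$. The last two terms add up to at least $-[2\varepsilon(\theta/3)+\varepsilon(\theta)]/\theta$. Therefore

$$3J_*-2\Delta_*\ge\frac{\varepsilon(\theta/3)-\varepsilon(\theta)}\theta\ge0. \qquad\square$$

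## Appendix D. Proof of Theorem 4

We combine Fourier analysis with the Brascamp–Lieb inequality, following the approach of Ball [23] and Webb [24] to sections of the cube and the simplex. We use the inequality in Ball's form [23]. If unit vectors $\mathbf e_j$ and weights $r_j>0$ satisfy $\sum_jr_j\mathbf e_j\mathbf e_j^T=\mathbf I$, then nonnegative integrable functions $g_j$ satisfy

$$\int\prod_jg_j(\mathbf e_j^T\boldsymbol\xi)^{r_j}\,d\boldsymbol\xi\le\prod_j\Big(\int g_j\Big)^{r_j}. \tag{20}$$

Take the vectors $\mathbf v_j$ of Section B.1 and put $\mathbf Y=\sum_jG_j\mathbf v_j=[G\ \ GX]^T/\sqrt\theta$. Since $G$ and $X$ are independent, a change of variables gives

$$\int f_{\mathbf Y}^2=\theta\int_0^\infty\frac{f_G(u)^2}u\,du\ \int f_X^2 .$$

The first integral on the right is finite because $\theta>1$. The variance of $X$ is fixed. Plancherel's theorem therefore shows that $Q(X)$ is a positive constant, depending only on $\theta$, times

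$$I(X)=\int_{\mathbb R^2}\prod_j\big(1+(\mathbf v_j^T\boldsymbol\xi)^2\big)^{-\alpha_j}d\boldsymbol\xi .$$

Put $p_j=1/\ell_j\ge\alpha_j>1/2$. Apply (20) with $\mathbf e_j=\mathbf v_j/|\mathbf v_j|$, $r_j=\alpha_j\ell_j$ and $g_j(u)=(1+u^2/p_j)^{-p_j}$. We have $\int g_j=\sqrt\pi\,e^{R(p_j)}$, where

$$R(p)=\tfrac12\log p+\log\Gamma(p-\tfrac12)-\log\Gamma(p).$$

Hence

$$I(X)\le\pi\exp\sum_j\alpha_j\Phi(\ell_j),\qquad \Phi(\ell)=\ell R(1/\ell). \tag{21}$$

If $X$ is an affine function of a rarest source, the $\mathbf v_j$ take two orthogonal values, with squared lengths $1/\alpha_*$ and $1/q_*$. The integral then factorizes and equals $\pi e^{R(\alpha_*)+R(q_*)}$.

It remains to check the assumption of Lemma 12. The formula $\psi'(p)=\int_0^\infty ue^{-pu}(1-e^{-u})^{-1}du$ gives

$$R''(p)=\int_0^\infty ue^{-pu}\varrho(u)\,du,\qquad \varrho(u)=\frac{e^u}{1+e^{u/2}}-\frac12 .$$

We have $\varrho(0)=0$ and $\varrho(u)>0$ for $u>0$. With $w=e^{u/2}\ge1$,

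$$4\varrho''(u)=w+\frac{w(w-1)}{(1+w)^3}>0 .$$

Thus $\varrho(u)/u$ has a positive derivative. For $0<\ell<2$,

$$\Phi''(\ell)=\ell^{-3}R''(1/\ell)=\int_0^\infty e^{-v}v^2\,\frac{\varrho(v\ell)}{v\ell}\,dv,$$

so $\Phi''>0$ and $\Phi'''>0$. Lemma 12 and (21) give $I(X)\le\pi e^{R(\alpha_*)+R(q_*)}$, with equality only when $X$ is an affine function of a rarest source. $\square$

## References

[1] D.L. Donoho, On minimum entropy deconvolution, in: Applied Time Series Analysis II, Academic Press, 1981, pp. 565–608.

[2] P.J. Huber, Projection pursuit, Ann. Statist. 13 (1985) 435–475.

[3] J.M.P. Nascimento, J.M. Bioucas Dias, Does independent component analysis play a role in unmixing hyperspectral data?, IEEE Trans. Geosci. Remote Sens. 43 (2005) 175–187.

[4] C.F. Caiafa, E. Salerno, A.N. Proto, L. Fiumi, Blind spectral unmixing by local maximization of non-Gaussianity, Signal Processing 88 (2008) 50–68.

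[5] C.F. Caiafa, On the conditions for valid objective functions in blind separation of independent and dependent sources, EURASIP J. Adv. Signal Process. (2012) 255.

[6] O. Johnson, A conditional entropy power inequality for dependent variables, IEEE Trans. Inform. Theory 50 (2004) 1581–1583.

[7] O. Rioul, Information theoretic proofs of entropy power inequalities, IEEE Trans. Inform. Theory 57 (2011) 33–55.

[8] M. Madiman, J. Melbourne, C. Roberto, A quantitative entropy power inequality for dependent random vectors, arXiv:2512.19002.

[9] J. Melbourne, P. Nayar, C. Roberto, Minimum entropy of a log-concave variable with fixed variance, arXiv:2309.01840.

[10] M. Bartczak, P. Nayar, S. Zwara, Sharp variance-entropy comparison for nonnegative Gaussian quadratic forms, arXiv:2005.11705.

[11] G. Chasapis, S. Singh, T. Tkocz, Entropies of sums of independent gamma random variables, arXiv:2201.08284.

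[12] J.M.P. Nascimento, J.M. Bioucas-Dias, Hyperspectral unmixing based on mixtures of Dirichlet components, IEEE Trans. Geosci. Remote Sens. 50 (2012) 863–878.

[13] R. Wu, W.-K. Ma, Y. Li, A.M.-C. So, N.D. Sidiropoulos, Probabilistic simplex component analysis, arXiv:2103.10027.

[14] A. Anandkumar, D.P. Foster, D. Hsu, S.M. Kakade, Y.-K. Liu, A spectral algorithm for latent Dirichlet allocation, in: Advances in Neural Information Processing Systems 25, 2012.

[15] J. Anderson, N. Goyal, L. Rademacher, Efficient learning of simplices, in: Conference on Learning Theory, 2013.

[16] O. Rioul, Yet another proof of the entropy power inequality, IEEE Trans. Inform. Theory 63 (2017) 3595–3599.

[17] M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015) 256–306.

[18] E.H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, Adv. Math. 11 (1973) 267–288.

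[19] E.T. Whittaker, G.N. Watson, A Course of Modern Analysis, fourth ed., Cambridge University Press, 1927, Chapter 12.

[20] H.L. Gan, A. Röllin, N. Ross, Dirichlet approximation of equilibrium distributions in Cannings models with mutation, Adv. Appl. Probab. 49 (2017) 927–959.

[21] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[22] M.E. Johnson, V.W. Lowe, Bounds on the sample skewness and kurtosis, Technometrics 21 (1979) 377–378.

[23] K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, pp. 251–260.

[24] S. Webb, Central slices of the regular simplex, Geom. Dedicata 61 (1996) 19–28.
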